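# Memory-Optimal Off-Policy Evaluation with a Sparse Emphasis Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how much memory it takes to break the curse of horizon in off-policy evaluation. An estimator with $M\le N$ bits reads a trajectory of length $n$ in which every state has stationary probability at least $1/N$. Suppose that the emphasis and the mixing time are bounded, the importance ratios are at most $\bar\rho$, and $\gamma^2\bar\rho>1$. Once $n/N$ and $M$ exceed a power of $\ln n$, the minimax mean squared error is
$$\tilde\Theta\Big(\frac{(N/M)^{1-\beta}}{n}\Big),\qquad \beta=\frac{\ln(1/\gamma^2)}{\ln\bar\rho}.$$
The upper bound comes from Banked Emphasis Learning (BEL), which caps the followon trace and stores the excess in a sparse emphasis critic. The lower bound holds for every streaming estimator.

## 1 Introduction

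Off-policy evaluation has two well-understood families of estimators. Importance sampling, including the followon trace (Sutton et al., 2016), needs only a few registers. It multiplies importance ratios along the trajectory, so its variance can be infinite. This is the curse of horizon (Liu et al., 2018). Marginalized and model-based estimators pool the visits to each state and attain mean squared error of order $1/n$ (Xie et al., 2019; Ren et al., 2021; Kallus and Uehara, 2022). They need either a table over the states or a function class that is assumed to contain the truth.

Is the table necessary, and what can be achieved with a small part of it? To our knowledge both questions have been open. We know of no lower bound that separates limited from unlimited memory in this problem, and of no estimator shown to use limited memory optimally.

In this paper we answer both. Error $O(1/n)$, with a constant independent of the number of states, requires memory linear in the number of states. With less memory, the error grows as a fractional power of the shortfall, and we identify that power exactly.

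Our estimator builds on the *emphasis critic* of Zhang et al. (2020). They observed that the followon trace retains almost nothing about individual states. To prove the convergence of an actor-critic algorithm, they replaced it with a state-indexed solution of a reversed Bellman equation. We keep the trace and give such a critic only the part of the trace that is too large to carry. This part is rare, so the critic is sparse. We then prove that no other use of the same memory does better, apart from logarithms.

## 2 Background

We treat functions on states as column vectors and write $e_s$ for the indicator of state $s$. Entropies and divergences are in nats. Throughout, $n\ge3$ and $\Lambda\doteq\ln n$. All proofs are in the appendix.

We consider a finite Markov decision process with discount $\gamma\in(0,1)$ and random rewards in $[-1,1]$. A behavior policy $\mu$ generates $S_0,A_0,R_1,\dots,S_n$, with $S_0$ drawn from its stationary distribution $d_\mu$. A target policy $\pi$ has transition matrix $P_\pi$ and value function $v_\pi$. Let $\rho_t\doteq\pi(A_t|S_t)/\mu(A_t|S_t)$ and $D\doteq\mathrm{diag}(d_\mu)$. Let $\mathcal F_t$ be the history up to and including $S_t$.

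**Policy Evaluation:** Given an interest function $i:\mathcal S\to[0,1]$, we estimate the excursion objective
$$J\doteq\sum_s d_\mu(s)i(s)v_\pi(s).$$
The *emphasis* $m_\pi\doteq D^{-1}(I-\gamma P_\pi^\top)^{-1}Di$ solves the reversed Bellman equation
$$m=i+\gamma D^{-1}P_\pi^\top Dm, \tag{1}$$
and $J=\mathbb E[m_\pi(S_t)\rho_tR_{t+1}]$. The followon trace $\bar F_t\doteq i(S_t)+\gamma\rho_{t-1}\bar F_{t-1}$ is a Monte Carlo substitute for $m_\pi(S_t)$.

**Streaming Estimators:** An $M$-bit estimator has a memory state in $\{0,1\}^M$. At time $t$ it computes its next state from the current one and $(S_t,A_t,R_{t+1},S_{t+1})$. Its output $\hat J$ is a function of the final state. These maps may depend arbitrarily on $t$, $n$, $\pi$, $\mu$, $i$, the parameters below, and a random seed. They may not depend on the unknown transition and reward kernel.

### 2.1 Assumptions

**Assumption 1.** $\pi(a|s)\le\bar\rho\,\mu(a|s)$ for all $(s,a)$.

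**Assumption 2.** The behavior chain $P_\mu$ is ergodic, $\min_sd_\mu(s)\ge1/N$, and $\max_s\|P_\mu^\tau(s,\cdot)-d_\mu\|_{\rm TV}\le1/4$.

**Assumption 3.** $\max_s m_\pi(s)\le\bar m$.

Let $\mathcal R(n,N,M)$ be the infimum over $M$-bit estimators of the supremum of $\mathbb E(\hat J-J)^2$ over problems that satisfy these assumptions. We fix $(\gamma,\bar\rho,\bar m,\tau)$ with
$$\gamma^2\bar\rho>1,\qquad \bar m\ge1/(1-\gamma),\qquad\bar\rho^{\,\tau}\ge4 .$$
All constants, including those in $O(\cdot)$, depend only on these four numbers. We define
$$\beta\doteq\frac{\ln(1/\gamma^2)}{\ln\bar\rho}\in(0,1),\qquad\kappa\doteq\frac{\ln\bar\rho}{\ln(\gamma\bar\rho)}=\frac2{2-\beta}\in(1,2).$$

**Remark 1.** Assumption 2 implies $|\mathcal S|\le N$, and one can take $N$ of order $|\mathcal S|$ when $d_\mu$ is nearly uniform. Assumption 3 is the usual bound on the state density ratio. If $\gamma^2\bar\rho<1$, the followon trace has a bounded second moment, so there is no curse to break. The conditions on $\bar m$ and $\tau$ serve only to admit our hard instances.

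## 3 Banked Emphasis Learning

**Motivation:** Clipping the followon trace controls its variance, but the discarded weight becomes bias. By the Markov property, weight that arrives at a state can leave on any later visit without changing its expected contribution. We can therefore keep the excess at the state where it arose and release it later.

The gain depends on how often this happens. In the worst case the trace has tail index $\kappa$ (cf. Kesten, 1973), so it exceeds a level $b$ on a fraction of about $b^{-\kappa}$ of the steps. Each deposit waits about $N$ steps. This suggests memory $Nb^{-\kappa}$ and variance $b^{2-\kappa}$, which the results below confirm up to logarithms.

**Algorithm Design:** BEL has a coin value $b\ge1$ and a half-round length $T\le n/2$. Its critic is a *bank* $L:\mathcal S\to\{0,1,2,\dots\}$, stored as a list with one state label per coin. It runs $Q\doteq\lfloor n/(2T)\rfloor$ consecutive rounds of $2T$ steps.

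Within a round we index time by $t=0,\dots,2T-1$ and start from $c_0=0$ and $L_0=0$. We set $i_t\doteq i(S_t)$ for $t<T$ and $i_t\doteq0$ afterwards, so that the second half of the round drains the bank. The update is
$$
\begin{aligned}
u_t&\leftarrow c_t+i_t+bL_t(S_t),\\
L_{t+1}(S_t)&\leftarrow\max\{0,\lfloor u_t/b\rfloor-1\},\\
F_t&\leftarrow u_t-bL_{t+1}(S_t),\\
c_{t+1}&\leftarrow\gamma\rho_tF_t .
\end{aligned}
$$
The other entries of $L$ are unchanged. The output is
$$\hat J\doteq\frac1{QT}\sum_{\rm rounds}\ \sum_{t<2T}F_t\rho_tR_{t+1}.$$
We round $c_{t+1}$ and each summand down to a multiple of $1/n$. For $b\le n$, everything except the bank then takes $O(\Lambda)$ bits. If the bank outgrows the available memory, BEL outputs $0$. The lemmas below describe the process without this cutoff.

By construction,
$$0\le F_t<2b,\qquad L_{t+1}(S_t)>0\ \Rightarrow\ F_t\ge b. \tag{2}$$
Although $F_t$ is bounded, banking loses no weight. For $g:\mathcal S\to\mathbb R$, let $Y_t(g)\doteq c_tg(S_t)+b\sum_sL_t(s)g(s)$.

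**Lemma 1.** (Balance) $Y_{t+1}(g)=Y_t(g)+i_tg(S_t)-F_tg(S_t)+c_{t+1}g(S_{t+1})$.

Take $g=e_s$, sum over a round, and take expectations. This shows that the vector with entries $\mathbb E\sum_tF_te_s(S_t)/(Td_\mu(s))$ solves (1), up to rounding and the weight left over at the end. In this sense the trace and the bank together learn the emphasis. The next two lemmas bound the size of the bank and the leftover weight.

**Lemma 2.** (Size) Under Assumption 1, if $1\le b\le n$, then in each round, with probability at least $1-2n^{-10}$,
$$\sum_tF_t^2=O(b^{2-\kappa}T\Lambda+b^2\Lambda^3),\qquad\max_t\sum_sL_t(s)=O(b^{-\kappa}T\Lambda+\Lambda^3).$$

**Lemma 3.** (Drainage) Under Assumptions 1–3, there is a constant $c_1\ge1$ with the following property. Let
$$T_0\doteq\lceil c_1N\Lambda^3\rceil,\qquad n_e\doteq\lceil9\Lambda/\ln(1/\gamma)\rceil,\qquad T\doteq n_eT_0 .$$
If $n$ is sufficiently large, $2T\le n$, and $\Lambda^{5/2}\le b\le n$, then $\mathbb E[Y_{2T}(1)^2]=O(n^{-5})$.

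**Theorem 1.** (Error of BEL) There is a constant $c_0$ such that, under Assumptions 1–3, BEL with suitable $(b,T)$ uses at most $M$ bits and satisfies the following.

(a) If $n\ge c_0N\Lambda^4$ and $c_0\Lambda^4\le M\le N$, then
$$\mathbb E(\hat J-J)^2=O\Big(\Lambda^7\,\frac{(N/M)^{1-\beta}}n\Big).$$

(b) For any $N$, if $M\ge c_0\Lambda^3\ln(nN)$, then $\mathbb E(\hat J-J)^2=O(\Lambda^6n^{-\beta})$.

BEL is deterministic. Its weights $F_t$ do not depend on the rewards, so one bank serves any number of reward signals.

## 4 Memory-Optimal Off-Policy Evaluation

We now show that neither exponent in Theorem 1 can be improved.

**Theorem 2.** (Lower bound) There are constants $c,c'>0$ such that the following hold.

(a) If $n\ge N\ge c'$ and $1\le M\le N$, then
$$\mathcal R(n,N,M)\ge\frac c{\ln^6(eN/M)}\cdot\frac{(N/M)^{1-\beta}}n .$$

(b) If $N\ge c'n\Lambda^2$, then $\mathcal R(n,N,M)\ge c\,n^{-\beta}/\Lambda^3$ for every $M$.

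The logarithm in (a) involves only $N/M$. Hence, for $n\ge N$, error $O(1/n)$ with a constant independent of $N$ forces $M=\Omega(N)$. Together the two theorems give the whole trade-off.

**Corollary 1.** Let $N=\lceil n^x\rceil$ and $M=\lceil n^y\rceil$ for fixed $0<y\le x$. As $n\to\infty$,
$$\mathcal R(n,N,M)=\begin{cases}n^{-1+(1-\beta)(x-y)+o(1)},&x<1,\\ n^{-\beta+o(1)},&x>1.\end{cases}$$

Memory is thus of essentially no use until the trajectory can cover the state space. After that point, the error falls as $M^{-(1-\beta)}$. For $\gamma=0.9$ and $\bar\rho=2$, the exponent $1-\beta$ is about $0.70$.

**Hard Instances:** Fix a depth $k\ge1$ with $2(k+1)\le N$ and a bias $\theta\in(0,1/2]$. Let $K\doteq\lfloor N/(2k+2)\rfloor$ and $q\doteq1/\bar\rho$. A state $(j,\ell,\sigma)$ consists of a layer $j\in\{0,\dots,k\}$, a *lane* $\ell\in\{1,\dots,K\}$, and a sign $\sigma=\pm1$.

The unknowns are a sign $\omega$ and *shares* $f_j(\ell)=\pm1$ for $j<k$. Let $\Phi(\ell)\doteq\prod_{j<k}f_j(\ell)$. There are two actions.

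- `jump` gives reward $0$ and lands on a uniformly random state.
- `go` at a layer $j<k$ gives reward $0$ and moves to $(j+1,\ell,\sigma f_j(\ell))$.
- `go` at layer $k$ is a *reward step*. It gives reward $\sigma y$, where the *outcome* $y=\pm1$ is drawn afresh with mean $\omega\theta\Phi(\ell)$. It then lands on a uniformly random state of layer $0$.

The target policy always takes `go`, and the behavior policy takes it with probability $q$. The interest is $1$ on the states $(0,\ell,+1)$ and $0$ elsewhere.

An outcome reveals something about $\omega$ only in combination with all $k$ shares of its lane. We cut the trajectory into *blocks* of length $B\doteq\max\{1,\lfloor qK/k\rfloor\}$, the last possibly shorter. A share $f_j(\ell)$ is *seen* in a block if the block contains a `go` step from layer $j$ of lane $\ell$. A lane with a reward step in the block is *exposed* if all its shares are seen or if it has more than $k$ reward steps. Otherwise it is *hidden*.

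**Lemma 4.** The expected number of reward steps in exposed lanes, summed over all blocks, is at most $4kq^kn$.

Exposed lanes supply roughly the information that importance sampling uses. Information from hidden lanes must pass through the memory at a block boundary. The next lemma limits it. It is a two-message version, with a weaker constant, of an inequality of Hadar et al. (2019), and we include a proof for completeness.

**Lemma 5.** Let $X$ be uniform on $\{\pm1\}^d$, and let $U$ be a finite random variable jointly distributed with $X$. Let $Z_j=X_j\xi_j$, where the $\xi_j$ are i.i.d. signs with mean $\epsilon\in[0,1/10]$, independent of $(X,U)$. Let the finite variable $V$ be drawn from a kernel $W(\cdot|U,Z)$, and put $\bar W(\cdot|U)\doteq2^{-d}\sum_zW(\cdot|U,z)$. Then
$$\mathbb E\,\mathrm{KL}\big(P_{V|U,X}\,\|\,\bar W(\cdot|U)\big)\le15\epsilon^2\big(H(U)+H(V)\big).$$

The proof of Theorem 2 restricts memory only at block boundaries. The bound therefore holds even if the estimator knows $d_\mu$ and may buffer each block of $B=\Omega(N/k^2)$ transitions for free.

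## 5 Related Work

The idea of holding emphasis in a state-indexed critic governed by (1) is from Zhang et al. (2020), who build on Hallak and Mannor (2017) and Gelada and Bellemare (2019). Their critic is linear in fixed features and incurs the approximation error of those features. Ours has no such error, and its support adapts to the trajectory. Van der Laan and Kallus (2026) show that a class containing the true density ratio suffices for evaluation. This is consistent with Theorem 2, because a small class of that kind is information about the unknown kernel.

Truncating or restarting the followon trace trades variance for bias (Zhang and Whiteson, 2022; Guan et al., 2022). Hu and Wager (2023) prove that a similar trade-off is minimax optimal when the state is unobserved. The rate $n^{-\beta}$ in parts (b) is the discounted counterpart of these results, and we include it to complete the picture. Our contribution is parts (a).

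Fonteneau et al. (2010) and Mandel et al. (2016) stitch stored transitions into on-policy rollouts. A rough count shows that a streaming version with about $M$ waiting rollouts has error about $N/(Mn)$. BEL improves on this by the factor $(N/M)^\beta$. Saving a clipped remainder resembles error feedback (Seide et al., 2014). Lemma 1 is a stochastic form of the invariant behind cash and push algorithms for PageRank (Abiteboul et al., 2003; Andersen et al., 2006).

Memory lower bounds are known for other problems with random data, including parity learning (Raz, 2016), collision probability (Crouch et al., 2016), distribution testing (Diakonikolas et al., 2019), and directed random walks in random-order streams (Kallaugher et al., 2022). Those problems have no importance ratios, which are the source of the fractional exponent here.

Our lower bound borrows three devices. Hiding a bit in a product of shares is standard in streaming (Assadi and Vishvajeet, 2021). Simulating several weak observations from one noisy bit is from Kairouz et al. (2015). Shifting one hypothesis to zero correlation is, like Lemma 5, from Hadar et al. (2019).

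## 6 Conclusion

We have found the optimal trade-off between memory and error in off-policy evaluation, and shown that a capped followon trace with a sparse emphasis critic attains it. Our bounds differ by logarithmic factors. They do not describe the window in which $n$ and $N$ agree up to such factors, and we have not optimized the dependence on $(\gamma,\bar\rho,\bar m,\tau)$. The trade-off for an unknown behavior policy remains open.

## A Proofs

### A.1 Concentration Tools

Let $\xi_t\in[0,G]$ be a finite adapted sequence with conditional means $\bar\xi_t$. By convexity, the conditional mean of $e^{a\xi_t/G}$ is at most $\exp((e^a-1)\bar\xi_t/G)$. Apply Markov's inequality to the resulting supermartingale, with $a=\eta\in(0,1]$ or with $a=-1$. Each of the bounds
$$\sum\xi_t\le(1+\eta)\sum\bar\xi_t+\frac{10G\Lambda}\eta,\qquad\sum\xi_t\ge\frac12\sum\bar\xi_t-10G\Lambda \tag{3}$$
then fails with probability at most $n^{-10}$.

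**Lemma 6.** Let $Y_t,a_t,z_t\ge0$ and $\xi_t\in[0,G]$ be adapted, with $Y_0=0$. Suppose that for some $\eta\in(0,1]$,
$$Y_{t+1}\le Y_t+a_t-z_t+\xi_{t+1},\qquad\mathbb E[\xi_{t+1}|\mathcal F_t]\le(1-\eta)z_t .$$
Then, summing over $t<2T$, with probability at least $1-n^{-10}$,
$$\sum z_t\le\frac2\eta\sum a_t+\frac{40G\Lambda}{\eta^2}.$$

*Proof.* Since $Y_{2T}\ge0$, we have $\sum z_t\le\sum a_t+\sum\xi_{t+1}$. By (3) with $\eta/2$, $\sum\xi_{t+1}\le(1-\eta/2)\sum z_t+20G\Lambda/\eta$. Rearranging gives the claim. ∎

We also need a bound on sums along the behavior chain. Assumption 2 gives the standard estimate $\|P_\mu^{j\tau}(s,\cdot)-d_\mu\|_{\rm TV}\le2^{-j}$. With $l\doteq\tau\lceil\log_2(2N)\rceil$, it follows that
$$\tfrac12d_\mu(s')\le P_\mu^l(s,s')\le\tfrac32d_\mu(s').$$
Let $N\le n$, so that $l=O(\Lambda)$. Take $g:\mathcal S\to[0,G]$ and a window of $w$ consecutive times. Set aside its first $l$ times and apply (3) to each residue class modulo $l$. With failure probability at most $2ln^{-10}$,
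$$\tfrac14w\,d_\mu^\top g-O(G\Lambda^2)\le\sum_{\rm window}g(S_t)\le3w\,d_\mu^\top g+O(G\Lambda^2). \tag{4}$$

### A.2 Proof of Lemma 1

The update gives $b(L_{t+1}(S_t)-L_t(S_t))=c_t+i_t-F_t$, and no other entry changes. Multiply by $g(S_t)$ and add $c_{t+1}g(S_{t+1})-c_tg(S_t)$ to both sides. ∎

### A.3 Proof of Lemma 2

Rounding only decreases $c_{t+1}$, so $0\le c_{t+1}\le\gamma\rho_tF_t\le2\bar\rho b$. Also $\mathbb E[\rho_t|\mathcal F_t]=1$. Lemma 1 with $g=1$ and Lemma 6 with $\eta=1-\gamma$ give
$$\sum F_t=O(T+b\Lambda). \tag{5}$$

Let $p\doteq\kappa-(\kappa-1)/\Lambda\in(1,2)$. Since $b\le n$, we have $b^\kappa/e\le b^p\le b^\kappa$. Define
$$\psi(u)\doteq\begin{cases}u^p,&0\le u\le b,\\ b^p+pb^{p-1}(u-b),&u>b.\end{cases}$$
This function is convex and increasing, and $\psi'(u)=p\min\{u,b\}^{p-1}$. Moreover $u\psi'(u)\le p\psi(u)$, so $\psi(au)\le a^p\psi(u)$ for $a\ge1$.

By (2) and the bound on $\psi'$,
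$$\psi(F_t)+pb^pL_{t+1}(S_t)=\psi(u_t)\le\psi(c_t)+2(c_t+1)+pb^pL_t(S_t).$$
Hence $\Psi_t\doteq\psi(c_t)+pb^p\sum_sL_t(s)$ satisfies
$$\Psi_{t+1}\le\Psi_t+2(c_t+1)-\psi(F_t)+\psi(c_{t+1}).$$

Convexity and $\psi(0)=0$ give $\psi(c_{t+1})\le(\rho_t/\bar\rho)\,\psi(\gamma\bar\rho F_t)$. We have $\gamma\bar\rho>1$, $(\gamma\bar\rho)^\kappa=\bar\rho$, and $(\gamma\bar\rho)^{\kappa-1}=1/\gamma$. Therefore
$$\mathbb E[\psi(c_{t+1})|\mathcal F_t]\le(\gamma\bar\rho)^{p-\kappa}\psi(F_t)=\gamma^{1/\Lambda}\psi(F_t)\le\Big(1-\frac{1-\gamma}\Lambda\Big)\psi(F_t).$$
Apply Lemma 6 with $G=(2\bar\rho b)^p$, and use (5) to bound $\sum c_t\le\bar\rho\sum F_t$. We obtain
$$\sum\psi(F_t)=O(T\Lambda+b^p\Lambda^3).$$

Since $F_t<2b$, we have $F_t^2\le4b^{2-p}\psi(F_t)$, which proves the first claim. By (2), the bank grows only on steps with $\psi(F_t)\ge b^p$. On such a step it gains at most $(c_t+1)/b-1\le2\bar\rho$ coins. This proves the second claim. ∎

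### A.4 Proof of Lemma 3

We first bound the total weight that leaves a fixed state $s$ during a round. Let $\tilde\gamma\doteq\gamma^{1-1/(2\Lambda)}\le\sqrt\gamma$ and $g\doteq\sum_{j\ge0}\tilde\gamma^jP_\pi^je_s$. Then
$$e_s\le g\le\frac1{1-\sqrt\gamma},\qquad\gamma P_\pi g\le\gamma^{1/(2\Lambda)}g\le\Big(1-\frac{1-\gamma}{2\Lambda}\Big)g .$$
For $j\le j_0\doteq\lceil2\Lambda/\ln(1/\gamma)\rceil$ we have $\tilde\gamma^j=O(\gamma^j)$, while $\sum_{j>j_0}\tilde\gamma^j=O(1/n)$. The definition of the emphasis gives $\sum_j\gamma^j(Di)^\top P_\pi^je_s=d_\mu(s)m_\pi(s)$. Assumption 3 and $d_\mu(s)\ge1/N\ge1/n$ thus imply $(Di)^\top g=O(d_\mu(s))$.

By (4), $\sum_ti_tg(S_t)=O(Td_\mu(s)+\Lambda^2)$. We also have $\mathbb E[c_{t+1}g(S_{t+1})|\mathcal F_t]\le\gamma F_t(P_\pi g)(S_t)$. Lemmas 1 and 6, with $z_t=F_tg(S_t)$ and $G=O(b)$, now give
$$\sum_tF_te_s(S_t)=O\big(\Lambda Td_\mu(s)+b\Lambda^3\big). \tag{6}$$
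The constant here does not depend on $c_1$.

Split the second half of the round into $n_e$ epochs of length $T_0$. For large $c_1$, (4) shows that $s$ is visited at least $T_0d_\mu(s)/8$ times in each epoch. Let $\mathcal E$ be the event that these visit counts and (6) hold for every $s$. It involves $O(N\Lambda^2)\le n$ applications of (3), so $\Pr(\mathcal E)\ge1-n^{-9}$.

We claim that $bT_0d_\mu(s)/8$ exceeds the right side of (6) when $c_1$ and $n$ are large. It dominates the first term because $b\ge\Lambda^{5/2}$ and $\Lambda T=O(\Lambda^2T_0)$. It dominates the second because $T_0d_\mu(s)\ge c_1\Lambda^3$.

On $\mathcal E$, therefore, every state has a visit with $F_t<b$ in every epoch. By (2), its account is empty after that visit. Consider an epoch starting at time $t_0$, and sum the identity in A.2 over the visits to $s$ up to the emptying one. The weight leaving $s$ in the epoch is then at least $bL_{t_0}(s)+c_{t_0}e_s(S_{t_0})$. Summing over $s$ gives
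$$\sum_{\rm epoch}F_t\ge Y_{t_0}(1)\quad\text{on }\mathcal E.$$

We always have $Y_t(1)\le2T(1+2\bar\rho b)=O(n^2)$. Since $i_t=0$ during the epoch, Lemma 1 gives
$$\mathbb EY_{t_0+T_0}(1)\le\mathbb EY_{t_0}(1)-(1-\gamma)\,\mathbb E\sum_{\rm epoch}F_t\le\gamma\,\mathbb EY_{t_0}(1)+O(n^{-7}).$$
As $\gamma^{n_e}\le n^{-9}$, we get $\mathbb EY_{2T}(1)=O(n^{-7})$. Multiplying by the deterministic bound $O(n^2)$ completes the proof. ∎

### A.5 Proof of Theorem 1

We may assume that $n$ is large. We first analyze BEL without the memory cutoff. Let
$$\delta_t\doteq\rho_t\big(R_{t+1}+\gamma v_\pi(S_{t+1})\big)-v_\pi(S_t).$$
This is bounded by a constant, and $\mathbb E[\delta_t|\mathcal F_t]=0$ by the Bellman equation. Summing Lemma 1 with $g=v_\pi$ over a round gives
$$\sum_{t<2T}F_t\rho_tR_{t+1}=\sum_{t<T}i(S_t)v_\pi(S_t)+\sum_{t<2T}F_t\delta_t-Y_{2T}(v_\pi)+O(T/n),$$
where the last term accounts for rounding.

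Now sum over rounds and divide by $QT\ge n/4$. The first term has mean $J$. Its variance is $O(1/n)$, because covariances at lag $j$ are $O(2^{-\lfloor j/\tau\rfloor})$. The second term is a martingale. All rounds have the same law, and $|Y_{2T}(v_\pi)|\le Y_{2T}(1)/(1-\gamma)$. Hence
$$\mathbb E(\hat J-J)^2=O\Big(\frac1n+\frac{\mathbb E\sum_{t<2T}F_t^2}{nT}+\frac{\mathbb E[Y_{2T}(1)^2]}{T^2}\Big). \tag{7}$$

Both random quantities in (7) are always $O(n^4)$, so the failure event of Lemma 2 contributes negligibly. If the memory can hold the bank size in Lemma 2, the cutoff occurs with probability $O(n^{-9})$. It then adds only $O(n^{-9})$ to the error, since $|J|\le1/(1-\gamma)$.

(a) Take $T=O(N\Lambda^4)$ from Lemma 3 and $b\doteq(c_2T\Lambda^2/M)^{1/\kappa}$, with a constant $c_2\ge1$. Since $M\le N$ and $\kappa<2$, we have $b\ge\Lambda^{5/2}$. For large $c_0$ we have $2T\le n$ and $b^\kappa\Lambda^2\le T$. In particular $b\le n$, so Lemmas 2 and 3 apply.

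Each coin takes $O(\Lambda)$ bits, so the memory needed is $O(M/c_2+\Lambda^4)$. This is at most $M$ if we choose first $c_2$ and then $c_0$ large. By (7), the error is $O(b^{2-\kappa}\Lambda/n)$. Since $(2-\kappa)/\kappa=1-\beta$, this is $O\big((N\Lambda^6/M)^{1-\beta}\Lambda/n\big)$.

(b) Take $T=\lfloor n/2\rfloor$ and $b=n^{1/\kappa}$. On the event of Lemma 2, the bank holds $O(\Lambda^3)$ coins, which fit in $M$ bits for large $c_0$. On the same event, $\sum F_t^2=O(b^2\Lambda^3)$ and $Y_{2T}(1)=O(b\Lambda^3)$. By (7), the error is $O(1/n+b^2\Lambda^6/n^2)$, and $b^2/n^2=n^{-\beta}$. ∎

### A.6 Proof of Lemma 4

If $B=1$, no lane is exposed. Otherwise $B/K\le q/k$. A *run* starts at time $0$ or at a random landing, and lasts until the next landing. Each run stays in one lane and contains at most one reward step. Given the sequence of layers and actions, the lanes of the runs are independent and uniform.

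Consider a block of length $B'\le B$, and suppose that it contains `go` steps from all of the layers $0,\dots,k$ in lane $\ell$. Pick such a step from layer $0$ and follow its run for as long as it takes `go` within the block. Then pick a step from the first layer not yet covered, and repeat. This partitions the layers into some number $a$ of intervals, each traversed at consecutive times by a different run in lane $\ell$.

There are $\binom k{a-1}$ such partitions and at most $B'^a$ choices of starting times. Each choice has probability at most $q^{k+1}K^{-a}$, because it prescribes $k+1$ independent actions and the lanes of $a$ distinct runs. Summing over lanes, the expected number of lanes of this kind is at most
$$K\sum_{a\ge1}\binom k{a-1}\Big(\frac{B'}K\Big)^aq^{k+1}=B'q^{k+1}\Big(1+\frac{B'}K\Big)^k\le eB'q^k .$$
Those with at most $k$ reward steps therefore contribute at most $ekB'q^k$ reward steps in expectation.

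Given the layers and actions, a reward step shares its lane with at least $k$ other reward steps of the block with probability at most $(B/K)^k\le q^k$. Lanes with more than $k$ reward steps thus contribute at most $B'q^k$. Summing over blocks and using $ek+1\le4k$ completes the proof. ∎

### A.7 Proof of Lemma 5

We start with a contraction bound. Let $C$ be a channel with binary input such that $C(y|x)\le\lambda C(y|x')$ for all $x,x',y$. For input laws $P$ and $P'$, we have $|PC(y)-P'C(y)|\le(\lambda-1)\|P-P'\|_{\rm TV}\,P'C(y)$. Bounding KL by $\chi^2$ and using Pinsker's inequality gives
$$\mathrm{KL}(PC\|P'C)\le\tfrac12(\lambda-1)^2\,\mathrm{KL}(P\|P').$$
Take $\lambda=(\frac{1+\epsilon}{1-\epsilon})^2\le1+5\epsilon$. This covers the channel $X_j\to Z_j$, and by Bayes' rule it covers the reverse channel under any prior on $X_j$. Both therefore contract mutual information by the factor $\eta\doteq12.5\epsilon^2\le1/8$. Note that $\eta/(1-\eta)\le15\epsilon^2$.

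Since $Z$ is uniform, data processing bounds the divergence in the lemma by $I(V;X|U)+I(U;Z)$. Put $T_j\doteq(U,X_{<j},Z_{>j})$. By the chain rule,
$$I(V;X|U)\le\sum_jI(V;X_j|T_j)+\sum_jI(Z_{>j};X_j|U,X_{<j}).$$
The last sum equals $\sum_jI(X_{<j};Z_j|U,Z_{>j})$, because both expand to $\sum_{j<l}I(X_j;Z_l|U,X_{<j},Z_{>l})$. This is Csiszár's sum identity. The $Z_j$ are independent, so $I(U;Z)=\sum_jI(U,Z_{>j};Z_j)$. Adding these relations,
$$I(V;X|U)+I(U;Z)\le\sum_jI(T_j;Z_j)+\sum_jI(V;X_j|T_j). \tag{8}$$

For the first sum, $T_j\to X_j\to Z_j$ is a Markov chain. Hence
$$I(T_j;Z_j)\le\eta I(T_j;X_j)=\eta\big[I(T_j;Z_j)+I(T_j;X_j|Z_j)\big].$$
Since $H(X_j|Z_j)=H(X_j|X_{<j},Z)$ and conditioning reduces entropy, $I(T_j;X_j|Z_j)\le I(U;X_j|X_{<j},Z)$. These terms sum to $I(U;X|Z)\le H(U)$. So the first sum in (8) is at most $15\epsilon^2H(U)$.

For the second sum, $X_j\to Z_j\to V$ is a Markov chain given $T_j$, because $\xi_{<j}$ is independent of $(T_j,X_j,Z_j)$. The reverse contraction gives
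$$I(V;X_j|T_j)\le\eta I(V;Z_j|T_j)=\eta\big[I(V;X_j|T_j)+I(V;Z_j|X_j,T_j)\big].$$
Since $H(Z_j|X_j,T_j)=H(\xi_j)=H(Z_j|U,X,Z_{>j})$, we have $I(V;Z_j|X_j,T_j)\le I(V;Z_j|U,X,Z_{>j})$. These terms sum to $I(V;Z|U,X)\le H(V)$. So the second sum is at most $15\epsilon^2H(V)$. ∎

### A.8 Proof of Theorem 2

**The instances are admissible.** Assumption 1 holds by construction. The transition matrices of both actions are doubly stochastic. Hence $d_\mu$ is uniform on at most $N$ states, and $m_\pi=\sum_j\gamma^j(P_\pi^\top)^ji\le1/(1-\gamma)$. The chain is uniform after its first `jump`, so its distance from $d_\mu$ at time $\tau$ is at most $q^\tau\le1/4$.

By sign symmetry, $v_\pi$ averages to zero over layer $0$. From $(0,\ell,+1)$, the target policy reaches layer $k$ with sign $\Phi(\ell)$. Therefore, for every $f$,
$$J=\omega\Delta,\qquad\Delta\doteq\frac{\gamma^k\theta}{2(k+1)}.$$

Draw $f$ uniformly, and let $P_\omega$ be the resulting law of the experiment. Suppose that the laws of $\hat J$ under $P_+$ and $P_-$ have divergence at most $1/2$. Their total variation distance is then at most $1/2$. Since $(\hat J-\Delta)^2+(\hat J+\Delta)^2\ge2\Delta^2$, we obtain
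$$\max_{\omega,f}\mathbb E(\hat J-J)^2\ge\Delta^2/2. \tag{9}$$

The *schedule* consists of the initial state, the actions, and the states reached at all random landings. It is independent of $(f,\omega)$, and it determines which shares are seen and which lanes are exposed. We fix the schedule and the estimator's seed, and average over them at the end. Given $\Phi(\ell)$, one outcome in lane $\ell$ has divergence $\theta\ln\frac{1+\theta}{1-\theta}\le3\theta^2$ between the two hypotheses.

**One block.** Assume $\vartheta\doteq k\theta\le1/21$. Let $U$ and $V$ consist of the memory and the sign of the current state, at the start and at the end of a block respectively. Each takes at most $2^{M+1}$ values. The variable $V$ is a function of $U$, the seen shares, and the outcomes in the block.

We generate the outcomes of a hidden lane $\ell$ from a single bit. Suppose that the lane has $r\le k$ reward steps, and let $\nu_\pm$ be the law of $r$ independent signs with mean $\pm\theta$. Convexity of $\operatorname{artanh}$ on $[0,1)$ gives $(\frac{1+\theta}{1-\theta})^k\le\frac{1+\vartheta}{1-\vartheta}$. Hence
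$$\tilde\nu_\pm\doteq\frac{(1+\vartheta)\nu_\pm-(1-\vartheta)\nu_\mp}{2\vartheta}$$
are probability distributions, and $\nu_\pm=\frac{1+\vartheta}2\tilde\nu_\pm+\frac{1-\vartheta}2\tilde\nu_\mp$. We may thus draw a sign $z_\ell$ with mean $\omega\vartheta\Phi(\ell)$ and then draw the outcomes from $\tilde\nu_{z_\ell}$.

To draw $z_\ell$, we *mark* each hidden lane independently with probability $\vartheta$. On a marked lane we set $z_\ell=-\Phi(\ell)$. On an unmarked lane, $z_\ell$ is uniform if $\omega=-1$ and has mean $\epsilon\Phi(\ell)$ if $\omega=+1$, where
$$\epsilon\doteq\frac{2\vartheta}{1-\vartheta}\le2.1\,k\theta\le\frac1{10}.$$
This gives $z_\ell$ the required mean under both hypotheses.

Let $\Gamma$ collect the seen shares, the marks, the values of $\Phi$ on exposed and marked lanes, and the outcomes in exposed lanes. Let $X$ and $Z$ list $\Phi(\ell)$ and $z_\ell$ over the unmarked hidden lanes. Three facts hold.

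1. $V$ is drawn from $(U,\Gamma,Z)$ by a kernel that depends on neither $f$ nor $\omega$.
2. Under $P_-$, the vector $Z$ is uniform given $(f,U,\Gamma)$.
3. Under $P_+$ and given $\Gamma$, the vector $X$ is uniform, because every hidden lane has an unseen share. The products $X_\ell Z_\ell$ are then i.i.d. with mean $\epsilon$ and independent of $(f,U)$.

By data processing and the chain rule,
$$\mathbb E_+\mathrm{KL}\big(P_+^{V|U,f}\|P_-^{V|U,f}\big)\le\mathbb E_+\mathrm{KL}\big(P_+^{\Gamma|U,f}\|P_-^{\Gamma|U,f}\big)+\mathbb E_+\mathrm{KL}\big(P_+^{V|U,f,\Gamma}\|P_-^{V|U,f,\Gamma}\big).$$
The first term is at most $3\theta^2$ times the number of reward steps in exposed lanes. By the three facts, Lemma 5 applies to the second term conditionally on $\Gamma$. It gives the bound
$$30\epsilon^2(M+1)\ln2\le200k^2\theta^2M .$$

**Proof of (a).** Given $f$, the schedule and the seed, the variables at the block boundaries form a Markov chain under each hypothesis. Its initial law does not depend on $\omega$, and its last value determines $\hat J$. By the chain rule and Lemma 4, the divergence between the two laws of $\hat J$ is at most
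$$12kq^kn\theta^2+200k^2\theta^2M\lceil n/B\rceil . \tag{10}$$

Take $k\doteq\max\{1,\lceil\log_{\bar\rho}(N/M)\rceil\}$. For large $c'$ we have $2(k+1)\le N$. Moreover,
$$q^k\le M/N,\qquad\gamma^{2k}\ge\gamma^2(N/M)^{-\beta},\qquad \frac{qN}{16k^2}\le B\le n .$$
Thus (10) is $O(k^4\theta^2Mn/N)$. Set $\theta^2\doteq c_3N/(k^4Mn)$ for a small constant $c_3>0$. Then (10) is at most $1/2$, and $k\theta\le\sqrt{c_3}\le1/21$ because $n\ge N$. By (9), the error is at least a constant times
$$\frac{\gamma^{2k}N}{k^6Mn}\ge\frac{\gamma^2(N/M)^{1-\beta}}{k^6n}.$$
Finally, $k=O(\ln(eN/M))$.

**Proof of (b).** Take $k\doteq\lceil\log_{\bar\rho}n\rceil$ and $\theta^2\doteq1/(24k)$. For large $c'$ we have $2(k+1)\le N$ and $n\le B$, so the trajectory is a single block. Given the schedule, it is a function of the seen shares and the outcomes.

Reveal these, together with $\Phi$ on the exposed lanes. On hidden lanes, the values $\Phi(\ell)$ are independent and uniform given the seen shares and the exposed lanes. The outcomes there have the same conditional law under both hypotheses. By Lemma 4, the divergence between the laws of the whole trajectory is at most $12kq^kn\theta^2\le1/2$. By (9), the error is at least a constant times $\gamma^{2k}/k^3$, which is $\Omega(n^{-\beta}/\Lambda^3)$. ∎

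### A.9 Proof of Corollary 1

For $x<1$, the hypotheses of Theorems 1(a) and 2(a) hold for all large $n$. For $x>1$, those of Theorems 1(b) and 2(b) do. In each case the two bounds differ by a factor $n^{o(1)}$. ∎
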